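\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{{\cal H}}
\newcommand{\RR}{{\mathfrak R}_n}

\begin{document}
\title{Optimal Prediction in an Additive Functional Model\\ from Discrete and Noisy Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the additive functional model, the mean of a scalar response is $\int F_0(t,X(t))dt$. Minimax theory for this model assumes that the curves are observed exactly, whereas in practice each of $n$ curves is measured with error at $p$ times. This paper determines the minimax prediction risk for such data, up to constants and uniformly in $p\ge2$. Suppose that the curves are $\alpha$-H\"older, the measurement errors are Gaussian, and $F_0$ lies in a ball of the thin-plate or tensor-product spline space of order $m$. For random observation times the risk is of order
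\[
r_n+\frac1{\sqrt{np}}+\bigg[\frac{\log\{1+(\log n/p)^{\alpha/(2\alpha+1)}\}}{\log n}\bigg]^{2m-1},
\]
where $r_n$ is the rate for fully observed curves. A common grid adds $p^{-2\alpha}$. Two random measurements per curve are necessary and sufficient for uniform consistency. Unlike in the functional linear model, a polynomial rate requires polynomially many measurements per curve. The optimal predictor minimizes a corrected least squares criterion, with a correction obtained by analytic extrapolation across bandwidths. The distribution of the curves is unknown and otherwise arbitrary.\\

\noindent{\it Keywords}: Functional regression, measurement error, minimax rate of convergence, phase transition, reproducing kernel Hilbert space.
\end{abstract}

\section{Introduction}

Regression of a scalar $Y$ on a random curve $X$ is best understood when the dependence is linear; see, e.g., \cite{cy12}. A widely used nonlinear alternative, proposed in \cite{mclean14} and \cite{mwy}, is the additive functional model
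\begin{equation}\label{model}
Y_i=\eta_{F_0}(X_i)+\epsilon_i,\qquad \eta_F(X)=\int_0^1F\big(t,X(t)\big)dt,\qquad i=1,\ldots,n.
\end{equation}
Here the $(Y_i,X_i)$ are i.i.d.\ and $F_0$ belongs to a reproducing kernel Hilbert space (RKHS) $\HH$ on $[0,1]^2$. The excess risk of a predictor $\tilde\eta$ is
\[
\RR=\E^*\big\{\tilde\eta(X_{n+1})-\eta_{F_0}(X_{n+1})\big\}^2,
\]
where $\E^*$ integrates over a new curve. Wang and Ruppert \cite{wr} showed that the minimax rate for $\RR$ is $n^{-2r/(2r+1)}$ when the eigenvalues of a certain kernel decay as $k^{-2r}$. Their theory, like its extension to functional responses \cite{rst}, takes the curves as known. What is recorded in applications is
\begin{equation}\label{data}
W_{ij}=X_i(T_{ij})+\tau Z_{ij},\qquad j=1,\ldots,p,
\end{equation}
where the $T_{ij}$ are observation times and the $\tau Z_{ij}$ are measurement errors.

The cost of (\ref{data}) is known for the mean function \cite{cy11}. For the functional linear model it was studied in \cite{ymw,zyz}, and optimal rates from sparse to dense designs are given in \cite{yy}. For model (\ref{model}), McLean et al.\ \cite{mclean13} developed Bayesian algorithms and found numerically that smoothing the curves before fitting can be inadequate. We know of no minimax result for (\ref{model}) with data (\ref{data}).

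Two facts pull in opposite directions. The kernel of \cite{wr} depends on $X$ only through its two-point distributions, which suggests that two measurements per curve could be enough. On the other hand, $F_0$ acts nonlinearly on values that are seen through noise, and errors-in-variables regression with Gaussian noise has logarithmic rates \cite{ft}.

This paper finds the exact balance. Put $\beta=\alpha/(2\alpha+1)$, where $\alpha$ is the smoothness of the curves, and define
\begin{equation}\label{rate}
\Psi=r_n+\frac1{\sqrt{np}}+\Delta^{2m-1}+\iota p^{-2\alpha},\qquad
\Delta=\frac{\log\{1+(\log n/p)^{\beta}\}}{\log n}.
\end{equation}
Here $m$ is the order of the spline space, $r_n$ is the rate for fully observed curves, and $\iota$ is $1$ for a common grid and $0$ for random times. We show that the minimax risk is of order $\Psi$ for every $p\ge2$, with no logarithmic gap. The quantity $\Delta$ is the finest scale in $x$ on which $F_0(t,x)$ can be resolved. The term $r_n$ is a benchmark; our contribution concerns the remaining terms.

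Several ingredients come from earlier work. Multiplying two independent measurements to remove a bias is standard for sparse curves \cite{ymw}, and corrected least squares over a ball is used in \cite{lw}. Viewing each subject as an imperfectly observed element of an RKHS follows distribution regression \cite{szabo}. Hermite polynomial estimators, expansion around a pilot, and moment-matching priors come from \cite{stef,lns,cl,hjm}.

Two further devices are needed. The single-bandwidth estimators of \cite{lns,hjm} leave a logarithmic gap over H\"older balls, which we avoid by extrapolating across bandwidths. In the lower bound it is not enough to match the moments of the curves, because the response also carries information about them. We construct the surface and the prior together so that this information cancels.

Section 2 states the lower bound. Section 3 constructs a predictor that attains it. Section 4 works out the sampling thresholds, Section 5 discusses limitations, and Section 6 contains the proofs.

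\section{Minimax Lower Bound}

Fix an integer $m\ge2$. We treat the two spaces in which the model is usually fitted, each with any Hilbert norm $\|\cdot\|$ equivalent to the usual one:
\[
\begin{array}{lll}
\text{thin-plate case \cite{wr}:}&\HH=H^m([0,1]^2),& r_n=n^{-(2m+1)/(2m+3)};\\[2pt]
\text{tensor case \cite{mclean14}:}&\HH=H^m[0,1]\otimes H^m[0,1],& r_n=n^{-2m/(2m+1)}.
\end{array}
\]
Fix $\alpha,B,\sigma,\tau>0$ and put $d=\lceil\alpha\rceil-1$. Let ${\cal X}$ be the set of $X:[0,1]\to[0,1]$ with $|X^{(d)}(s)-X^{(d)}(t)|\le B|s-t|^{\alpha-d}$. Let ${\cal P}$ be the class of laws of $(Y,X)$ that satisfy (\ref{model}) with
\[
X\in{\cal X}\ \text{a.s.},\qquad \|F_0\|\le1,\qquad \E(\epsilon\mid X)=0,\qquad \E(\epsilon^2\mid X)\le\sigma^2 .
\]
In (\ref{data}) the $Z_{ij}$ are i.i.d.\ $N(0,1)$. Under the {\it independent design} ($\iota=0$) the $T_{ij}$ are i.i.d.\ uniform on $[0,1]$. Under the {\it common design} ($\iota=1$), $T_{ij}=j/p$. The times, the measurement errors and the pairs $(Y_i,X_i)$ are mutually independent.

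Throughout, $n\ge n_0$. The constants $n_0,c,C$, and those implicit in $\asymp$, depend only on $m,\alpha,B,\sigma,\tau$ and the norm. They never depend on $p$.

\begin{theorem}\label{thm:low}
For both spaces, both designs and every $p\ge1$,
\[
\inf_{\tilde\eta}\sup_{\cal P}\E\RR\ge c\Psi,
\]
where the infimum is over all predictors based on the $(Y_i,T_{ij},W_{ij})$. This bound holds even if the law of $X$ is known. If $\epsilon$ is required to be $N(0,\sigma^2)$ and independent of $X$, it holds with $\Delta^{2m-1}/\log n$ in place of $\Delta^{2m-1}$. For $p=1$ and an unknown law of $X$, the minimax risk over ${\cal P}$ is at least $c$.
\end{theorem}

The term $(np)^{-1/2}$ is already present for linear $F_0$, while $\Delta^{2m-1}$ is the price of nonlinearity. For fixed $p$ we have $\Delta\asymp\log\log n/\log n$, as in Gaussian deconvolution of a compactly supported law \cite{wy}. For $p\ge\log n$ we have $\Delta\asymp(\log n/p)^\beta/\log n$.

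The following notation is used in both bounds:
\begin{gather*}
L=\log n,\qquad a=\min(\alpha,1),\qquad \gamma=m-\tfrac12,\qquad K_*=L/\log(e+L/p),\\
h^{-1}=\max\big\{1,\lfloor(p/L)^{1/(2\alpha+1)}\rfloor\big\},\qquad \delta=h^\alpha .
\end{gather*}
Partition $[0,1]$ into {\it cells} of length $h$. Considering $p\le L$ and $p>L$ separately gives
\begin{equation}\label{scales}
\min(p,L)\le ph\delta^2\le C\min(p,L),\qquad \Delta\asymp\delta/K_*,\qquad \Delta\ge cp^{-\beta}/L .
\end{equation}
Note also that $\Psi\asymp r_n$ when $p\ge cn^{1/\beta}$.

\section{A Corrected Least Squares Estimate}

\subsection{Computation}

Let $\mu_X\in\HH$ represent $\eta_F(X)$, so that $\eta_F(X)=\langle F,\mu_X\rangle$. Split the measurements of curve $i$ into two halves. From them we build estimates $U_i$ and $U_i'$ of $\mu_{X_i}$, and we define
\begin{equation}\label{est}
\widehat F\in\arg\min_{\|F\|\le1}\widehat Q(F),\qquad
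\widehat Q(F)=\frac1n\sum_{i=1}^n\big(Y_i-\langle F,U_i\rangle\big)\big(Y_i-\langle F,U_i'\rangle\big).
\end{equation}
The predictor is $\eta_{\widehat F}$. Projecting $F$ on the span of the $U_i$ and $U_i'$ preserves $\widehat Q$ and does not increase the norm. Hence (\ref{est}) is a trust-region problem in at most $2n$ variables, which can be solved globally although it need not be convex \cite{ms}.

We now describe $U$ for one half of one curve. If $p>2n^{1/\beta}$, first discard measurements so that $cn^{1/\beta}\le p\le2n^{1/\beta}$. If $h<1$, divide the half into $m+1$ groups of size $q\asymp p$: a pilot group, a main group and $m-1$ auxiliary groups. If $h=1$, the whole half is the main group and $q=\lfloor p/2\rfloor$.

Under the common design all discarding and dividing is done by interlacing. Each group is then an equally spaced grid, with spacing of order $1/q$, that comes within $C/q$ of both endpoints. For that design we may assume that $p$ exceeds any fixed constant, since otherwise $\widehat F=0$ attains $\Psi$.

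For small constants $c_0,c_1\in(0,1/4)$, put
\[
K=\lfloor c_0K_*\rfloor,\qquad \Omega=c_1K/\delta\asymp1/\Delta .
\]
Both tend to infinity with $n$, uniformly in $p$. Define Hermite polynomials by $\sum_kH_k(v;s)u^k/k!=\exp(uv-u^2s/2)$.

\medskip\noindent{\it Step 1: a pilot curve.}
If $h=1$, set $\widehat X=0$. Otherwise $\widehat X$ is a polynomial of degree at most $d$ on each cell $I$, computed from the pilot group. Under the common design use least squares. Under the independent design use
\[
\widehat X(t)=\sum_{k=0}^dP_{Ik}(t)\,\frac1{qh}\sum_{T_j\in I}W_jP_{Ik}(T_j),\qquad t\in I,
\]
where the $P_{Ik}$ are the Legendre polynomials orthonormal for $dt/h$ on $I$. Write $D=X-\widehat X$. In the other groups form the residuals $V_j=W_j-\widehat X(T_j)=D(T_j)+\tau Z_j$.

\medskip\noindent{\it Step 2: Taylor coefficients.}
A bounded linear extension to real functions of period $2$ gives
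\begin{equation}\label{fourier}
F(t,x)=\sum_{j,l\in\mathbb Z}\theta_{jl}e^{i\pi(jt+lx)},\qquad \sum_{j,l}\varpi_{jl}|\theta_{jl}|^2\le C\|F\|^2 .
\end{equation}
Here $\varpi_{jl}=(1+j^2+l^2)^m$ in the thin-plate case and $\varpi_{jl}=(1+j^2)^m(1+l^2)^m$ in the tensor case. Let $F_\Omega$ be the sum of the terms with $|l|\le\Omega$. Define $\phi_k(t)\in\HH$ by
\[
\langle F,\phi_k(t)\rangle=\partial_x^kF_\Omega\big(t,\widehat X(t)\big).
\]
Then $\mu_X$ is close to $\sum_{k\le K}\int\phi_kD^k/k!$, and it remains to estimate powers of $D$.

\medskip\noindent{\it Step 3: low powers.}
Use the main group. Under the independent design set $\omega_{kj}=\phi_k(T_j)/q$. Under the common design, let $\ell_j(t)$ be the Lagrange weights for interpolation at the $d+1$ points nearest to $t$ in its cell, and set $\omega_{kj}=\int\phi_k\ell_j$. Put
\[
U_{\rm low}=\int_0^1\phi_0(t)dt+\sum_{k=1}^{m-1}\frac1{k!}\sum_{j=1}^q\omega_{kj}H_k(V_j;\tau^2).
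\]

\noindent{\it Step 4: high powers.}
Use the main group again. Under the independent design put $t_0=T_1$. Under the common design draw $t_0$ uniformly from $[0,1]$, independently of everything else.

For $l\ge0$, let $\bar V_l$ be the average of those $V_j$ whose times lie in the cell of $t_0$ and within $h2^{-l}$ of $t_0$. Under the common design, when $h2^{-l}<C_*/q$, use $\bar V_l=\sum_j\ell_j(t_0)V_j$ instead. The constant $C_*$ is such that any subinterval of $[0,1]$ of length $u\ge C_*/q$ contains at least $cqu$ grid points. Write $\bar V_l=\sum_jw^{(l)}_jV_j$, and form the Abel mean
\[
V(z)=(1-z)\sum_{l\ge0}z^l\bar V_l=\sum_jw_j(z)V_j,\qquad z\in\mathbb C,\ |z|<1 .
\]
For small $|z|$ this has small variance, while its smoothing bias disappears as $z\to1$. We extrapolate to $z=1$ by truncating a power series:
\begin{equation}\label{Mk}
M_k=\sum_{i=0}^K[z^i]\,H_k\Big(V(z);\ \tau^2\sum_jw_j(z)^2\Big),
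\end{equation}
where $[z^i]$ denotes the coefficient of $z^i$.

Let $\varrho=\sum_l2^{-l}\|w^{(l)}\|_2$. Let $G$ be the event $\{\varrho\le7(qh)^{-1/2}\}$ under the independent design, and the sure event under the common design. The probability $\mathbb P(G\mid t_0)$ depends only on the design and is known. Set
\[
\widetilde M_k=\frac{M_k1_G}{\mathbb P(G\mid t_0)},\qquad
U_{\rm high}=\sum_{k=m}^K\frac1{k!}\phi_k(t_0)\widetilde M_k,\qquad U=U_{\rm low}+U_{\rm high}.
\]

\noindent{\it Step 5: a modification in one regime.}
This step is used only in the thin-plate case, and only when
\begin{equation}\label{regime}
m\ge3,\qquad4\alpha(m-1)>1,\qquad p>n^{1/(2m)} .
\end{equation}
Divide each cell into equal subcells of length $h'\asymp L/q$. For $t$ in a subcell, let $\widehat D_i(t)$ be the sum of the residuals of auxiliary group $i$ in that subcell, divided by their expected number. In the term $k=m-1$ of $U_{\rm low}$, replace $H_k(V_j;\tau^2)$ by
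\begin{equation}\label{modif}
\sum_{\emptyset\ne S\subseteq\{1,\ldots,k\}}(-1)^{|S|+1}H_{k-|S|}(V_j;\tau^2)\prod_{i\in S}\widehat D_i(T_j).
\end{equation}

\subsection{Rate of convergence}

\begin{theorem}\label{thm:up}
For suitable $c_0$ and $c_1$, the estimate (\ref{est}) satisfies $\sup_{\cal P}\E\RR\le C\Psi$ for both spaces, both designs and every $p\ge2$. Consequently,
\[
\inf_{\tilde\eta}\sup_{\cal P}\E\RR\asymp r_n+(np)^{-1/2}+\Delta^{2m-1}+\iota p^{-2\alpha}.
\]
\end{theorem}

The proof has a regression part and a single-curve part. Let $\rho_1\ge\rho_2\ge\cdots$ be the eigenvalues of $\Sigma=\E(\mu_X\otimes\mu_X)$. These are the eigenvalues that determine the rate in \cite{wr}. Let ${\cal N}(\lambda)=\sum_k\rho_k/(\rho_k+\lambda)$.

\begin{proposition}\label{prop:reg}
Suppose that the $(Y_i,X_i,U_i,U_i')$ are i.i.d.\ and that $Y,U,U'$ are conditionally independent given $X$. Suppose that, almost surely, both $U$ and $U'$ satisfy
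\[
\|\E(U\mid X)-\mu_X\|\le b\le C,\qquad \E\big\{\|U-\E(U\mid X)\|^2\mid X\big\}\le v .
\]
Then, for every $\lambda>0$,
\[
\E\RR\le C\Big\{\lambda+\frac{1+{\cal N}(\lambda)}n+b^2+\sqrt{\frac{v+v^2}n}\Big\}.
\]
\end{proposition}

The kurtosis condition of \cite{wr} is not needed. Since the variance is averaged over subjects and the bias is not, it pays to accept a large variance in exchange for a small bias.

Put $\chi=\kappa=1$ in the tensor case. In the thin-plate case put $\kappa=\Omega$, and put $\chi=1$ under (\ref{regime}) and $\chi=L$ otherwise.

\begin{proposition}\label{prop:curve}
Let $\xi>0$. If $c_0$ and $c_1$ are small enough, the estimate $U$ of Section 3.1 satisfies, uniformly over $X\in{\cal X}$,
\[
b\le C\big(\Delta^\gamma+\iota p^{-\alpha}\big),\qquad
v\le C\big(\chi/p+n^\xi\kappa\Delta^{2\gamma}+\iota p^{-2\alpha}\big).
\]
\end{proposition}

\subsection{Unknown measurement variance}

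Under the independent design, $\tau$ can be estimated. Reserve half of the subjects, and form $N\asymp np$ disjoint within-subject pairs $(T,W),(T',W')$ from their measurements. Let
\[
\widehat\tau^2=\frac{\sum(W-W')^2\,1\{|T-T'|\le N^{-1/2}\}}{2N\,\mathbb P(|T-T'|\le N^{-1/2})},
\]
truncated at a known upper bound $\bar\tau^2$. Compute (\ref{est}) from the other subjects, with $\widehat\tau$ in place of $\tau$.

\begin{theorem}\label{thm:tau}
Under the independent design with $\alpha\ge1/4$, this estimate satisfies $\sup_{\cal P}\E\RR\le C\Psi$, uniformly in $\tau\le\bar\tau$ and $p\ge2$.
\end{theorem}

\section{Sampling Thresholds}

By Theorem \ref{thm:up}, the rate $r_n$ is attainable under the independent design if and only if $p$ is at least of order
\[
\max\Big\{(nr_n^2)^{-1},\ \ r_n^{-(2+1/\alpha)/(2m-1)}(\log n)^{-1-1/\alpha}\Big\}.
\]
Under the common design, $r_n^{-1/(2\alpha)}$ joins the maximum. Table \ref{tab} gives two examples. The first is the thin-plate spline used in the numerical work of \cite{wr}. There $n^{25/42}(\log n)^{-3/2}$ measurements per curve are necessary and sufficient. By comparison, recovering each curve with mean squared error $r_n$ takes $n^{25/28}$ measurements. The second example has four regimes.

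\begin{table}[ht]
\centering
\caption{Minimax risk under the independent design when $\alpha=2$. Here $L=\log n$.}\label{tab}
\vspace{.5em}
\begin{tabular}{ll|ll}
\hline\hline
\multicolumn{2}{c|}{Thin-plate, $m=2$}&\multicolumn{2}{c}{Tensor, $m=3$}\\
Range of $p$&Risk&Range of $p$&Risk\\ \hline
$[2,L]$&$\{\log(e+L/p)/L\}^3$&$[2,L]$&$\{\log(e+L/p)/L\}^5$\\
$[L,n^{25/42}L^{-3/2}]$&$p^{-6/5}L^{-9/5}$&$[L,n^{1/3}L^{-2}]$&$p^{-2}L^{-3}$\\
&&$[n^{1/3}L^{-2},n^{5/7}]$&$(np)^{-1/2}$\\
larger&$n^{-5/7}$&larger&$n^{-6/7}$\\
\hline\hline
\end{tabular}
\end{table}

\section{Discussion}

Discrete and noisy observation affects the additive functional model in three separate ways. Weak directions of variation in the curves are masked by noise, which costs $(np)^{-1/2}$. Fine structure of $F_0$ in $x$ is blurred, which costs $\Delta^{2m-1}$. On a common grid, variation between grid points is invisible, which costs $p^{-2\alpha}$.

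The results are worst-case over the law of $X$, and particular laws may allow faster rates. As in \cite{wr}, the risk measures recovery of the functional $\eta_{F_0}$. Prediction for a new subject who is also sparsely observed is a different problem. The estimate uses $\alpha$, $B$, a bound on $\|F_0\|$ and the design distribution. We have not studied adaptation to these, nor finite-sample performance. Finally, ${\cal P}$ allows the law of $\epsilon$ to depend on $X$. For independent Gaussian $\epsilon$, our bounds on the third term differ by at most a factor $\log n$, and we do not know which is sharp.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:low}}

It suffices to obtain each term of $\Psi$ separately. Let $Q_u$ be the law of $Y$ given $\eta_{F_0}(X)=u$. We use either $Q_u=N(u,\sigma^2)$ or the binary law
\[
Q_u(\{y\})=(1+yu/\sigma^2)/2,\qquad y=\pm\sigma .
\]
All surfaces below are scaled so that $\|F\|\le1$ and $\|F\|_\infty\le\sigma/2$. Both choices are then admissible, and the squared Hellinger distance satisfies $H^2(Q_u,Q_{u'})\le C(u-u')^2$.

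We use Assouad's lemma and Le Cam's two-point bound \cite[Chapter 2]{tsy}. The latter gives a minimax risk of at least $\E\eta_F(X)^2/2$ whenever, for one law of $X$, the data under $F$ and $-F$ are within total variation $1/2$. Fix $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$ and $\psi=1$ on $[1/8,7/8]$. The letter $\zeta$ denotes a symmetric random sign.

\medskip\noindent{\it The term $r_n$.}
We may assume that the whole curves are observed. In the thin-plate case let $X(t)=X_0+St$. Here $X_0$ and $S$ are independent and uniform on $[1/4,3/4]$ and $[-s_0,s_0]$, with $s_0=\min(B,1/4)$. Take
\[
F(t,x)=\sum_{R<l\le2R}f_l(t)\cos(4\pi lx),\qquad f_l(t)=\sum_{1\le j\le s_0R}\theta_{jl}\sin(\pi jt).
\]
With $\hat f_l(u)=\int_0^1f_l(t)e^{iut}dt$, averaging over $X_0$ and then $S$ gives
\[
\E\eta_F^2=\sum_l\frac1{16\pi ls_0}\int_{|u|\le4\pi ls_0}|\hat f_l(u)|^2du .
\]
Each $f_l$ vanishes at $0$ and $1$, and $\|f_l'\|_2\le\pi s_0R\|f_l\|_2$. The range of integration therefore contains at least $15/16$ of $\int|\hat f_l|^2$. Hence $\E\eta_F^2\asymp R^{-1}\sum\theta_{jl}^2$, while $\|F\|^2\le CR^{2m}\sum\theta_{jl}^2$.

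Choose $R\asymp n^{1/(2m+3)}$ and $\theta_{jl}=\pm c\sqrt{R/n}$. Neighboring sign patterns give squared Hellinger distance at most $Cc^2/n$ per subject. Any predictor may be projected in $L_2(P_X)$ on the span of these functionals, so Assouad's lemma gives $cR^2/n\asymp r_n$. In the tensor case take $S=0$, $F=\sum_{1\le l\le R}\theta_l\cos(4\pi lx)$, $\theta_l=\pm c/\sqrt n$ and $R\asymp n^{1/(2m+1)}$. The same argument gives $cR/n\asymp r_n$.

\medskip\noindent{\it The term $(np)^{-1/2}$.}
Let $X\equiv1/2+\zeta u$ and $F=c(x-1/2)$. If $N_\zeta$ is the law of the $p$ measurements given $\zeta$, then $(Y,W)$ has law $P_\pm=\frac12\sum_\zeta Q_{\pm\zeta cu}\otimes N_\zeta$ under $\pm F$. The divergence ${\cal D}(P,P')=\int(dP-dP')^2/(dP+dP')$ lies between $H^2$ and $2H^2$. Both $P_+-P_-$ and $P_++P_-$ are product measures, so
\[
{\cal D}(P_+,P_-)=\tfrac12{\cal D}(Q_{cu},Q_{-cu})\,{\cal D}(N_+,N_-)\le Cpu^4 .
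\]
Take $u^2=c(np)^{-1/2}$ and apply the two-point bound.

\medskip\noindent{\it The term $p^{-2\alpha}$.}
Under the common design let $X(t)=1/2+\zeta cp^{-\alpha}\sum_j\psi(pt-j)$ and $F=c(x-1/2)$. The data have the same law under $\pm F$, and $\E\eta_F^2\asymp p^{-2\alpha}$.

\medskip\noindent{\it The term $\Delta^{2m-1}$.}
We may assume that $p\le n^{1/\beta}$. In this part only, let $K=\lceil C_0K_*\rceil$ with $C_0$ large.

First we construct a concentrated signed measure with $K$ vanishing moments. Let $w\in C^\infty[0,1]$ vanish on $[0,1/2]$, with $w(1)=1$. Its Bernstein polynomial $B_Kw$ is divisible by $x^{\lfloor K/2\rfloor+1}$, and $\|(B_Kw)^{(s)}\|_\infty\le\|w^{(s)}\|_\infty$ for each $s$. Write
\[
(B_Kw)\big(\sin^2(\theta/2)\big)=\sum_{|j|\le K}\nu_je^{ij\theta}.
\]
This real even function has a zero of order greater than $K$ at $0$. It equals $1$ at $\pi$, and its first four derivatives are bounded uniformly in $K$. Hence the $\nu_j$ are real, $|\nu_j|\le C(1+j^2)^{-2}$, and
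\begin{equation}\label{nu}
\sum_j\nu_jj^k=0\quad(0\le k\le K),\qquad1\le\sum_j|\nu_j|\le S_K:=\sum_j(1+j^2)|\nu_j|\le C .
\end{equation}
Define a probability measure and a function by
\begin{equation}\label{prior}
\Pi(\{j\})=\frac{(1+j^2)|\nu_j|}{S_K},\qquad g(y)=\sum_j\frac{{\rm sign}(\nu_j)}{1+j^2}\,\psi(y-j+\tfrac12).
\end{equation}
Then $|g|\le1$ and $g\Pi=\nu/S_K$. Thus $\Pi_\zeta=(1+\zeta g)\Pi$ is a probability measure, and $\int g^2d\Pi\ge(\int|g|d\Pi)^2\ge c$.

Next we construct the curves and the surface. Let $u=c\delta/K\asymp\Delta$. Given $\zeta$, draw $\vartheta_I$ from $\Pi_\zeta$ independently for each cell $I$. With $t_I$ the left endpoint of $I$, set
\[
X(t)=\tfrac12+u\sum_I\vartheta_I\,\psi\big((t-t_I)/h\big).
\]
This curve is in ${\cal X}$ when $c$ is small.

Consider the Banach norm $\|f\|_*=\|f\|_\infty+\|f^{(m)}\|_{L_2(\mathbb R)}$. We have $\|g\|_*\le C$. Replacing $f(y)$ by $f(sy)$, $0\le s\le1$, does not increase this norm. The operator ${\cal A}f(y)=\int_0^1f(y\psi(s))ds$ is therefore $3/4$ times the identity plus an operator of norm at most $1/4$. So ${\cal A}f=g$ has a solution with $\|f\|_*\le2\|g\|_*$. Put
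\[
F(t,x)=Af\big((x-\tfrac12)/u\big),\qquad A=cu^\gamma .
\]
Since $\|\partial_x^mF\|_2\le c\|f^{(m)}\|_2$, this surface is admissible in both spaces. Moreover,
\[
\eta_F(X)=Ah\sum_Ig(\vartheta_I),\qquad \E(\eta_F\mid\zeta)=\zeta A\int g^2d\Pi .
\]
Hence $\E\eta_F^2\ge c\Delta^{2m-1}$.

It remains to compare the data under $\pm F$. Use the binary responses, and condition on the times of one subject. Let $\Lambda_I$ be the linear map that takes a signed measure for $\vartheta_I$ to the corresponding mixture of laws of the measurements in $I$. Put $e_I=\|\Lambda_I(g\Pi)\|_1$, so that $\|\Lambda_I\Pi_\zeta-\Lambda_I\Pi\|_1=e_I$. The $L_1$ distance between the two laws of $(Y,W)$ is
\[
\frac{2A}\sigma\Big\|h\sum_I\frac12\sum_\zeta\Lambda_I(g\Pi_\zeta)\otimes\bigotimes_{I'\ne I}\Lambda_{I'}\Pi_\zeta\Big\|_1 .
\]
In the $I$th term, replace $\Pi_\zeta$ by $\Pi$ in all cells $I'\ne I$. This costs at most $\sum_{I'\ne I}e_{I'}$. Averaging over $\zeta$ then turns $g\Pi_\zeta$ into $g\Pi$, and leaves a measure of norm $e_I$. The distance is therefore at most $C\sum_Ie_I$.

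Let $N_I$ be the number of times in $I$. The standardized measurements there are $N(\vartheta_I{\bf w},{\rm Id})$, with $|{\bf w}|^2\le N_Iu^2/\tau^2$. The Cauchy--Schwarz inequality under $N(0,{\rm Id})$ and (\ref{nu}) give
\[
e_I^2\le S_K^{-2}\sum_{j,j'}\nu_j\nu_{j'}e^{jj'|{\bf w}|^2}\le\sum_{k>K}\frac{(K^2|{\bf w}|^2)^k}{k!}.
\]
We have $\max_IN_I\le Cph$ with probability at least $1-n^{-2}$. This is certain if $h=1$ or the design is common. Otherwise it follows from the binomial Chernoff bound, because $ph\ge L$ and $h^{-1}\le n^{1/\beta}$.

Put $y=\max(1,L/p)$. On this event (\ref{scales}) gives $K^2|{\bf w}|^2\le x:=C_2L/y$, where $C_2$ does not depend on $C_0$. For large $C_0$,
\[
\frac K{ex}\ge\frac{C_0y}{eC_2\log(e+y)}\ge(e+y)^{1/2},\qquad\text{so}\qquad e_I^2\le(ex/K)^K\le n^{-C_0/2}.
\]
Sum over cells and subjects, with $C_0\ge4(2+1/\beta)$. The total variation distance for the whole sample is $O(1/n)$, and the two-point bound applies.

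For Gaussian responses, delete the factors $1+j^2$ from (\ref{prior}) and from $S_K$. Then $\|g\|_*\le C\sqrt K$, so we take $A=cu^\gamma/\sqrt K$. Now $\Pi_\zeta$ is supported on $\{g=\zeta\}$, and $\eta_F=\zeta A$ exactly. Both laws of $(Y,W)$ are within $\sum_Ie_I$ of $\frac12(Q_A+Q_{-A})\otimes\bigotimes_I\Lambda_I\Pi$, and the bound on $e_I$ is unchanged. This gives the lower bound $cA^2\ge c\Delta^{2m-1}/L$.

\medskip\noindent{\it The case $p=1$.}
Only the independent design remains. Let $X(t)=1/2+c\{\zeta_1\psi(2t)+\zeta_2\psi(2t-1)\}$ and $F=\theta(x-1/2)$, with binary responses. Compare $(\theta,\E\zeta_1\zeta_2)=(3c,0)$ with $(2c,1/2)$. For $i=1,2$, the law of $(Y,\zeta_i)$ depends only on $\theta(1+\E\zeta_1\zeta_2)$. One measurement involves at most one sign, so the data have the same law in both models. Both models give probability at least $1/4$ to $\zeta_1=\zeta_2=1$, where the two functionals differ by a constant. \qed

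\subsection{Proof of Proposition \ref{prop:reg}}

Write $\mu_i=\mu_{X_i}$ and $U_i=\mu_i+b_i+e_i$, where $\mu_i+b_i=\E(U_i\mid X_i)$, and similarly for $U_i'$. Let $\widetilde Q$ be $\widehat Q$ with the $e_i$ and $e_i'$ deleted. On the unit ball, $|\widehat Q-\widetilde Q|$ is at most the sum of the Hilbert norms of the sample means of
\[
Y_i(e_i+e_i'),\qquad(\mu_i+b_i)\otimes e_i',\qquad e_i\otimes(\mu_i+b_i'),\qquad e_i\otimes e_i' .
\]
These variables are centered and $\|\mu_i\|\le C$. Hence $\E\sup|\widehat Q-\widetilde Q|\le C\sqrt{(v+v^2)/n}$.

Let $f=\widehat F-F_0$, so that $\|f\|\le2$. Put $\Sigma_n=n^{-1}\sum\mu_i\otimes\mu_i$ and $g_n=n^{-1}\sum\epsilon_i\mu_i$. Since
\[
Y_i-\langle\widehat F,\mu_i+b_i\rangle=\epsilon_i-\langle f,\mu_i\rangle-\langle\widehat F,b_i\rangle,
\]
expanding the products gives
\[
\widetilde Q(\widehat F)-\widetilde Q(F_0)\ge\tfrac12\langle f,\Sigma_nf\rangle-2\langle f,g_n\rangle-4b^2-2\Big\|\frac1n\sum_i\epsilon_i(b_i+b_i')\Big\| .
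\]
The last norm has mean at most $2\sigma b/\sqrt n$. As $\widehat Q(\widehat F)\le\widehat Q(F_0)$, we obtain $\langle f,\Sigma_nf\rangle\le4\langle f,g_n\rangle+\Xi$, where $\Xi\ge0$ and $\E\Xi\le C\{b^2+1/n+\sqrt{(v+v^2)/n}\}$.

We finish with an effective-dimension argument, as in \cite{cdv,lgz}. Put $s=\|(\Sigma+\lambda)^{1/2}f\|$. Then $\RR\le s^2$ and
\[
s^2\le4\lambda+\Xi+s\Big\{4\|(\Sigma+\lambda)^{-1/2}g_n\|+2\|(\Sigma+\lambda)^{-1/2}(\Sigma-\Sigma_n)\|_{\rm HS}\Big\}.
\]
Both norms in braces have second moment at most $C{\cal N}(\lambda)/n$, because $\E\|(\Sigma+\lambda)^{-1/2}\mu_X\|^2={\cal N}(\lambda)$. Apply $sy\le(s^2+y^2)/2$ and take expectations. \qed

\subsection{Proof of Proposition \ref{prop:curve}}

Fix $X\in{\cal X}$. We begin with three lemmas.

\begin{lemma}\label{lem:smooth}
Let $\|F\|\le1$. With $C$ independent of $k$,
\begin{equation}\label{integ}
\int_0^1\sup_x|F-F_\Omega|\,dt\le C\Omega^{-\gamma},\qquad
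\int_0^1\sup_x|\partial_x^kF_\Omega|\,dt\le C\pi^k\Omega^{(k-\gamma)_+}.
\end{equation}
For $k\ge m$ we have $\|\phi_k(t)\|^2\le C\kappa\pi^{2k}\Omega^{2(k-\gamma)}$. For $k<m$ we have $\|\phi_k(t)\|^2\le C$, except that $\|\phi_{m-1}(t)\|^2\le CL$ in the thin-plate case.
\end{lemma}

\begin{proof}
Write (\ref{fourier}) as $\sum_lf_l(t)e^{i\pi lx}$. Then $\sum_l(1+l^2)^m\|f_l\|_2^2\le C$, and Cauchy--Schwarz in $l$ gives (\ref{integ}). Cauchy--Schwarz in $(j,l)$ gives $\|\phi_k(t)\|^2\le C\sum_{|l|\le\Omega}(\pi l)^{2k}\sum_j\varpi_{jl}^{-1}$. The inner sum is at most $C(1+|l|)^{-2m}$ in the tensor case and $C(1+|l|)^{1-2m}$ in the thin-plate case. Finally, $\log\Omega\le CL$.
\end{proof}

Put $\Gamma=1+\|D\|_\infty/\delta$. Let $D_*=D$ under the independent design, and $D_*(t)=\sum_j\ell_j(t)D(T_j)$ under the common design.

\begin{lemma}\label{lem:pilot}
We have $\E\Gamma^s\le C^s$ for $1\le s\le L$. For $t,t'$ in the same cell,
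\begin{equation}\label{holder}
|D(t)-D(t')|\le C\Gamma\delta\,(|t-t'|/h)^a .
\end{equation}
Under the common design, $|D_*-D|\le Cp^{-\alpha}$, and for $1\le k<m$,
\begin{equation}\label{interp}
\Big|\sum_j\ell_j(t)D(T_j)^k-D_*(t)^k\Big|\le C\Gamma^kp^{-\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
If $h=1$, then $\Gamma\le2$. Let $h<1$. The linear map $X\mapsto\E\widehat X$ reproduces polynomials of degree $d$ on each cell and is bounded in the supremum norm. For least squares this holds because the normalized Gram matrix of the $P_{Ik}$ tends to the identity, as $qh\ge cL$. Hence $\|\E\widehat X-X\|_\infty\le C\delta$.

Each Legendre coefficient of $\widehat X-\E\widehat X$ has $L$th moment at most
\[
C^L\big\{\sqrt{L/(qh)}+L/(qh)\big\}^L\le(C\delta)^L .
\]
Under the common design this is a Gaussian moment bound. Under the independent design it follows from Bernstein's inequality \cite[Chapter 2]{blm}, since $\E|WP_{Ik}(T)1_I(T)|^s\le hC^ss!$. There are at most $Cn^{1/\beta}\le C^L$ coefficients. Thus $\E\Gamma^L\le C^L$, and Jensen's inequality gives the lower moments.

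On a cell, $X$ is its Taylor polynomial plus a remainder that is bounded by $C\delta$ and satisfies (\ref{holder}). So $D$ is that remainder plus a polynomial of degree $d$ bounded by $C\Gamma\delta$. Markov's inequality for polynomials gives (\ref{holder}).

The weights $\ell_j(t)$ are bounded, involve only points within $C/q$ of $t$, and reproduce polynomials of degree $d$. This gives $|D_*-D|\le Cp^{-\alpha}$. Let $P$ be the Taylor polynomial of $D$ at $t$. Then $|D-P|\le Cp^{-\alpha}$ at these points, and $|P|\le C\Gamma\delta$ on the cell. By Markov's inequality, the interpolation error for $P^k$ is at most $C(\Gamma\delta)^k(ph)^{-d-1}\le C\Gamma^kp^{-\alpha}$. This proves (\ref{interp}).
\end{proof}

Let $\E_0$ and ${\rm Var}_0$ denote expectation and variance given the pilot group. For an element of $\HH$, variance means expected squared distance from the mean. The next lemma is the central estimate.

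\begin{lemma}\label{lem:extra}
For $1\le k\le K$, with $C$ independent of $k$, $c_0$ and $c_1$,
\begin{align}
\big|\E_0(\widetilde M_k\mid t_0)-D_*(t_0)^k\big|&\le(C\Gamma\delta)^k\,2^{-aK/2},\label{exbias}\\
\E_0(\widetilde M_k^2\mid t_0)&\le(\Gamma\delta)^{2k}\{C(1+L/p)\}^K.\label{exvar}
\end{align}
\end{lemma}

\begin{proof}
We first control the weights. The $l$th window has length at least $h2^{-l}$. Under the independent design, given $t_0$, it contains $1+{\rm Bin}(q-1,u_l)$ points with $u_l\ge h2^{-l}$. Hence
\[
\E(\|w^{(l)}\|_2^2\mid t_0)\le\frac1{qu_l}\le\frac{2^l}{qh},\qquad
\E(\varrho\mid t_0)\le\frac{\sum_l2^{-l/2}}{\sqrt{qh}}<\frac{3.5}{\sqrt{qh}} .
\]
So $\mathbb P(G\mid t_0)\ge1/2$. Under the common design, $\|w^{(l)}\|_2^2\le C2^l/(qh)$ for all $l$. In both cases, on $G$,
\begin{equation}\label{wz}
\|w(z)\|_2^2\le C/(qh)\qquad\text{for }|z|=1/2 .
\end{equation}

Now condition on the pilot group, on $t_0$ and on all the times. Let $\bar D_l$ be the mean of $\bar V_l$. Lemma \ref{lem:pilot} gives
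\[
|\bar D_l-D_*(t_0)|\le C\Gamma\delta2^{-la}.
\]
Under the common design we used here that $p^{-\alpha}\le C\delta2^{-la}$ while $h2^{-l}\ge C_*/q$, and that the difference is zero afterwards. The mean of $V(z)$ is
\[
\Phi(z)=D_*(t_0)+(1-z)\sum_{l\ge0}z^l\{\bar D_l-D_*(t_0)\}.
\]
This function extends analytically to $|z|<2^a$. It satisfies $\Phi(1)=D_*(t_0)$, and $|\Phi(z)|\le C\Gamma\delta$ for $|z|\le2^{a/2}$.

Put $s(z)=\tau^2\sum_jw_j(z)^2$. The identity $\E\exp\{uV(z)-u^2s(z)/2\}=e^{u\Phi(z)}$ holds for complex weights. Therefore $\E H_k(V(z);s(z))=\Phi(z)^k$, and $\E M_k=\sum_{i\le K}[z^i]\Phi(z)^k$. Cauchy's estimate on $|z|=2^{a/2}$ gives
\[
|\E M_k-\Phi(1)^k|\le(C\Gamma\delta)^k\sum_{i>K}2^{-ai/2}.
\]
This holds for every configuration of the times. Averaging with the weight $1_G/\mathbb P(G\mid t_0)$, which has conditional mean one, proves (\ref{exbias}).

For complex $v$ and $s$ we have $H_k(v;s)=\E(v+i\sqrt sZ')^k$, with $Z'$ standard normal. Gaussian moment bounds and (\ref{wz}) give, on $G$ and for $|z|=1/2$,
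\[
\E|H_k(V(z);s(z))|^2\le\big[C\{\Gamma^2\delta^2+k/(qh)\}\big]^k\le(\Gamma\delta)^{2k}\{C(1+L/p)\}^k .
\]
The last step uses (\ref{scales}) and $k\le L$. By Cauchy's formula, $|M_k|$ is at most $2^{K+1}$ times the average of $|H_k(V(z);s(z))|$ over this circle. This proves (\ref{exvar}).
\end{proof}

\noindent{\it Taylor expansion.}
Put $J_k=\int\phi_kD_*^k/k!\in\HH$. By (\ref{integ}), replacing $F$ by $F_\Omega$ in $\eta_F(X)$ costs $C\Omega^{-\gamma}$. By (\ref{integ}) with $k=1$, replacing $X$ by $\widehat X+D_*$ then costs $C\iota p^{-\alpha}$. Since $|D_*|\le C\Gamma\delta$ and $\Omega\delta=c_1K$, Taylor's formula gives, for $N\ge m$,
\begin{equation}\label{taylor}
\Big\|\mu_X-\sum_{k<N}J_k\Big\|\le C\iota p^{-\alpha}+C\Omega^{-\gamma}\Big\{1+\frac{(C\Gamma c_1K)^N}{N!}\Big\}.
\end{equation}

\noindent{\it Low powers.}
We claim that
\begin{equation}\label{low}
\Big\|\E_0U_{\rm low}-\sum_{k<m}J_k\Big\|\le C\Gamma^m(\iota p^{-\alpha}+\Delta^\gamma),\qquad{\rm Var}_0(U_{\rm low})\le C\Gamma^C\chi/p .
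\end{equation}
Given $T_j$, the mean of $H_k(V_j;\tau^2)$ is $D(T_j)^k$. Also $\|\omega_{kj}\|\le C\sup_t\|\phi_k(t)\|/q$. When Step 5 is not used, (\ref{low}) follows from (\ref{interp}), Lemma \ref{lem:smooth} and independence over $j$.

Suppose that Step 5 is used, and let $k=m-1\ge2$. Then $\delta\le n^{-c}$, each subcell has expected count of order $L$, and $h'/h\asymp\delta^2$. Given $T_j$, the mean of (\ref{modif}) is
\[
D(T_j)^k-\prod_{i=1}^k\big(D-\E_0\widehat D_i\big)(T_j).
\]
By (\ref{holder}), the product is at most $C\Gamma^k\delta^{(1+2a)k}$ in absolute value. Condition (\ref{regime}) gives $(1+2a)k>\gamma$, so this is at most $C\Gamma^k\Delta^\gamma$. Together with (\ref{integ}), this proves the first half of (\ref{low}).

For the variance, fix $S$ and write its term, up to sign, as
\[
\sum_{I'}A_{I'}\prod_{i\in S}\widehat D_i(I'),\qquad A_{I'}=\sum_{T_j\in I'}\omega_{kj}H_{k-|S|}(V_j;\tau^2),
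\]
where $I'$ ranges over subcells. Let $\lesssim$ hide constants and fixed powers of $\Gamma$. Separating means and variances gives
\[
\|\omega_{kj}\|^2\lesssim\frac L{q^2},\qquad\E_0\widehat D_i^2\lesssim\frac1L,\qquad
\E_0\|A_{I'}\|^2\lesssim\frac{L^2}{q^2}\big(1+L\delta^{2(k-|S|)}\big).
\]
Apply the Efron--Stein inequality \cite[Chapter 3]{blm} to the independent groups. Given the other groups, the term is a sum of $q$ independent variables in each case. The main group contributes $\lesssim q\cdot Lq^{-2}\cdot L^{-|S|}\le1/q$. An auxiliary group contributes
\[
\lesssim qL^{-2}\,L^{1-|S|}\max_{I'}\E_0\|A_{I'}\|^2\lesssim q^{-1}L^{1-|S|}\big(1+L\delta^{2(k-|S|)}\big)\lesssim q^{-1},
\]
since either $|S|\ge2$ or $|S|=1<k$. This proves (\ref{low}).

\medskip\noindent{\it High powers and conclusion.}
We have $2K+2\le L$, so Lemma \ref{lem:pilot} covers all the moments of $\Gamma$ used below. By (\ref{integ}) and (\ref{exbias}),
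\[
\E\Big\|\E_0U_{\rm high}-\sum_{k=m}^KJ_k\Big\|\le C\Omega^{-\gamma}2^{-aK/2}\sum_k\frac{(Cc_1K)^k}{k!}\le C\Omega^{-\gamma}
\]
when $c_1$ is small. For $N=K+1$, the expectation of the fraction in (\ref{taylor}) is at most $(Cc_1)^{K+1}\le1$. With (\ref{low}), this proves the bound on $b$.

By Lemma \ref{lem:smooth}, (\ref{exvar}) and Minkowski's inequality,
\[
\E\|U_{\rm high}\|^2\le C\kappa\Omega^{-2\gamma}\{C(1+L/p)\}^K\le C\kappa\Delta^{2\gamma}n^\xi
\]
when $c_0$ is small, because $K\log(e+L/p)\le c_0L$. Finally, (\ref{taylor}) with $N=m$ and (\ref{low}) give
\[
\E\|U_{\rm low}-\mu_X\|^2\le C\big(\chi/p+\iota p^{-2\alpha}+L^{2m}\Delta^{2\gamma}\big).
\]
These two estimates prove the bound on $v$. \qed

\subsection{Proofs of Theorem \ref{thm:up} and Theorem \ref{thm:tau}}

\noindent{\it Proof of Theorem \ref{thm:up}.}
We first show that ${\cal N}(r_n)\le Cnr_n$. By (\ref{fourier}), $\eta_F(X)=\sum\theta_{jl}c_{jl}$ with $c_{jl}=\int_0^1e^{i\pi\{jt+lX(t)\}}dt$. Parseval's identity gives $\sum_j|c_{jl}|^2=2$ for each $l$.

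For a finite index set ${\cal I}$, consider the span of the representers of the real and imaginary parts of $\theta_{jl}$, $(j,l)\in{\cal I}$. By Cauchy--Schwarz, the squared distance from $\mu_X$ to this span is at most
\[
s_{\cal I}=C\sum_l\ \max_{j:(j,l)\notin{\cal I}}\varpi_{jl}^{-1}.
\]
Hence $\sum_{k>2|{\cal I}|}\rho_k\le s_{\cal I}$, and ${\cal N}(\lambda)\le2|{\cal I}|+s_{\cal I}/\lambda$.

In the thin-plate case take $R=n^{1/(2m+3)}$ and ${\cal I}=\{|j|,|l|\le R\}$. In the tensor case take $R=n^{1/(2m+1)}$ and
\[
{\cal I}=\big\{|l|\le R,\ |j|\le(R/(1+|l|))^{1-1/(4m)}\big\}.
\]
In both cases $|{\cal I}|\le Cnr_n$ and $s_{\cal I}\le CR^{1-2m}=Cnr_n^2$, as required.

Apply Propositions \ref{prop:reg} and \ref{prop:curve} with $\lambda=r_n$. Since $b^2\le C\Psi$, it remains to show that $v'+v'^2\le Cn\Psi^2$ for each of the three terms $v'$ in the bound on $v$. For $v'=\iota p^{-2\alpha}$ this follows from $v'\le\Psi$ and $n\Psi\ge1$.

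Let $v'=n^\xi\kappa\Delta^{2m-1}$. In the tensor case $v'+v'^2\le Cn^{2\xi}\Psi$, which suffices for small $\xi$. In the thin-plate case $v'+v'^2\le Cn^{2\xi}\Psi^{(2m-2)/(2m-1)}$, so we need $n^{1-2\xi}r_n^{2m/(2m-1)}\ge1$. This holds for small $\xi$, because $2m(2m+1)<(2m-1)(2m+3)$.

Let $v'=\chi/p$. If $\chi=1$, use $\Psi\ge(np)^{-1/2}$. Otherwise we are in the thin-plate case, (\ref{regime}) fails, and it suffices to show $\Psi\ge cL(np)^{-1/2}$. This follows from $\Delta\ge cp^{-\beta}/L$ and $\beta<1/2$ in each of three cases.
\begin{itemize}
\item If $m=2$, then $\Psi\ge r_n^{2/3}\Delta\ge cn^{-10/21}p^{-1/2}/L$.
\item If $4\alpha(m-1)\le1$, then $(2m-1)\beta\le1$, so $\Psi\ge(r_n\Delta^{2m-1})^{1/2}\ge c(r_n/p)^{1/2}L^{-m}$.
\item If $p\le n^{1/(2m)}$, then $\Psi\ge\Delta^{2m-1}\ge cn^{-1/2+1/(4m)}L^{-2m}$.
\end{itemize}
This proves the upper bound, and Theorem \ref{thm:low} gives the matching lower bound. \qed

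\medskip\noindent{\it Proof of Theorem \ref{thm:tau}.}
The constants in the upper bound depend on $\tau$ only through $\bar\tau$. Put $u=\widehat\tau^2-\tau^2$. Given the curves, the $N$ pairs are independent. Before truncation, $\widehat\tau^2$ has squared bias at most $CN^{-2a}$ and variance at most $CN^{-1/2}$. Since $a\ge1/4$, we get $\E u^2\le C(np)^{-1/2}$.

Condition on $\widehat\tau$. In the low powers, the mean $D^k$ becomes $H_k(D;u)=D^k+O(\Gamma^k|u|)$. In the preceding calculations this adds at most $C|u|$ to $b$ and $CLu^2$ to $v$.

The proof of (\ref{exvar}) remains valid, for $|\widetilde M_k|^2$, when $\tau^2$ in (\ref{Mk}) is replaced by any complex number of modulus at most $2\bar\tau^2$. The conditional mean of $\widetilde M_k$ is a polynomial in that number. By Cauchy's estimate it changes by at most $C|u|(\Gamma\delta)^k\{C(1+L/p)\}^{K/2}$. By (\ref{integ}), this adds at most $C|u|n^{\xi/2}\Delta^\gamma$ to $b$.

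The bound of Proposition \ref{prop:reg} is therefore at most
\[
C\big(\Psi+u^2+u^2n^\xi\Delta^{2\gamma}+L|u|/\sqrt n\big).
\]
Take $\xi\le1/2$ and use $2L|u|/\sqrt n\le u^2+L^2/n$. The expectation is then at most $C\Psi$. \qed

\end{document}
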